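\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Knl}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\adj}{adj}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}

\title{Adaptive State Observation on Compact Domains Without Excitation:
A Two-Plant Criterion and the Cost of Learning in Native Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when the state of an uncertain nonlinear plant can be estimated without persistent excitation.
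States and inputs remain in known compact sets, the vector field belongs to a known compact family of possibly infinite dimension, and observers are arbitrary causal maps.
We prove that the family has a robust observer if and only if every two of its members have a common one.
Under exponential detectability conditions, if the family has metric entropy $O(\eps^{-\beta})$, then a single observer, which is not told the noise level, errs by more than $\eps$ for a total time $O(\eps^{-\beta})$ at every $\eps$ above a noise floor.
This order is sharp.
Consider a minimal, invertible linear plant with $m$ inputs and $m$ outputs, operating around the origin, with a matched output nonlinearity in a ball of the Sobolev--Mat\'ern native space of order $s>m/2$, $s\geq1$.
Without noise, the optimal time in error is infinite if a zero lies on the imaginary axis, is $O(\log(1/\eps))$ if the plant is minimum phase, and has exact order $\eps^{-m/s}$ in every other case.
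In this last case, for relative degree one and $s>m/2+1$, an explicit kernel adaptive law is optimal up to one logarithmic factor.
\end{abstract}

\section{Introduction}
This paper addresses two questions about plants whose uncertainty is an unknown function.
The first is when the state can be estimated at all, if the input is not exciting and the measurements are noisy.
The second is how long the best observer must be wrong while it learns.
We assume throughout that states and inputs remain in known compact sets and that the vector field lies in a known compact family.
A ball of a reproducing kernel Hilbert space, or native space, with a continuous kernel generates such a family.

Niu et al.\ \cite{niu} recently proposed an adaptive observer for linear plants with a matched output nonlinearity in a vector-valued native space.
Their design assumes strict positive realness and a known noise bound, and its dead-zone is switched by the state error, which is not measured.
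Passivity and matching conditions also underlie the classical parametric observers that need no excitation \cite{cho,besancon}.
Treating the uncertainty as an arbitrary unknown input requires a minimum-phase plant \cite{hautus}.
Search-based and supervisory observers cover other structures, but assume excitation and finitely many parameters \cite{tyukin,chong}; see \cite{tomei} for a relaxation of excitation in the parametric case.
Common observers for finitely many linear plants were studied in \cite{yao}.

The closest general result known to us is due to Muntwiler, K\"ohler, and Zeilinger \cite{muntwiler}.
In the line of \cite{allan}, they characterize the discrete-time parametric plants that admit an estimator converging exponentially and \emph{uniformly} over all trajectories.
Uniformity, however, excludes observers that have to learn, because an input that is not exciting can postpone learning indefinitely.
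Indeed, we show that the non-minimum-phase plants considered below have no uniformly convergent observer, although they have robustly convergent ones.
We therefore measure the total time spent in error, rather than the settling time.

Our contributions are as follows.
\begin{enumerate}[1)]
\item A compact family of nonlinear plants has a robust observer if and only if each pair in it has one.
Equivalently, each plant has its own robust observer and each pair is jointly detectable.
In the maximum norm, and after taking right limits in the noise level, the optimal ultimate error of the family equals the supremum of those of its pairs.
\item Under exponential forms of these two conditions, metric entropy $O(\eps^{-\beta})$ yields a time in error $O(\eps^{-\beta})$ above a noise floor, without knowledge of the noise level.
The uncertainty may depend on unmeasured states.
\item For the plant structure of \cite{niu}, with a minimal, square, invertible linear part and a Sobolev--Mat\'ern ball of order $s>m/2$, $s\geq 1$, only zeros on the imaginary axis prevent robust observation.
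In their absence, a single unstable zero raises the optimal noise-free time in error from $O(\log(1/\eps))$ to the exact order $\eps^{-m/s}$.
\item If there are no imaginary zeros, the relative degree is one, $s>m/2+1$, and a noise bound is known, then a dead-zone least-squares law attains the order $\eps^{-m/s}$ up to a logarithm.
\end{enumerate}

Several tools are borrowed.
Estimation by pairwise comparisons over a net goes back to Le Cam and Birg\'e \cite{birge}.
We also use Lepski's selection of a scale \cite{lepski}, model falsification \cite{safonov}, weighted majority voting \cite{littlestone}, the chaining of online learners \cite{gaillard}, and noncausal stable inversion \cite{devasia}.
Mistake counts were used to assess adaptive controllers in \cite{ho}.

Sections \ref{sec_notation} and \ref{sec_problem} fix the notation and the problem.
Section \ref{sec_pairs} proves the two-plant criterion, and Section \ref{sec_multiscale} constructs a multiscale observer.
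Section \ref{sec_matched} treats matched uncertainties and proves the lower bound.
Section \ref{sec_implementation} gives the explicit law, Section \ref{sec_example} discusses an example, and Section \ref{sec_conclusion} lists what remains open.

\section{Notation on Native Spaces and Metric Entropy}\label{sec_notation}
We write $|\cdot|$ for the maximum norm and the induced matrix norm, and $\|\cdot\|_\infty$ for the supremum norm.
The letter $c$ denotes positive constants that may change from line to line.
They depend on the family of plants, but not on the accuracy, the noise level, or the trajectory.

Given a compact set of continuous functions, $N(\eta)$ denotes the least number of closed $\|\cdot\|_\infty$-balls of radius $\eta$, centered in the set, that cover it.
The centers form an \emph{$\eta$-net}, and $\log N(\eta)$ is the \emph{metric entropy}.

A continuous positive-definite kernel $\Knl:\RR^k\times\RR^k\to\RR^{m\times m}$ defines a native space $\cH$, in which $\ip{f}{\Knl(\cdot,y)\alpha}=\alpha^{\rm T}f(y)$.
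Closed balls of $\cH$ are weakly compact and locally equicontinuous.
Hence, their restrictions to any compact set are compact in $\|\cdot\|_\infty$.
The diagonal Sobolev--Mat\'ern kernel of order $s>k/2$ has native space $H^s(\RR^k;\RR^m)$.
Its balls are uniformly bounded and uniformly H\"older continuous, and they are uniformly Lipschitz if $s>k/2+1$.
By \cite{birman}, the restriction of such a ball to a compact set satisfies
\begin{equation}\label{eqn_entropy}
\log N(\eta)\leq c\,\eta^{-k/s},\qquad \eta>0.
\end{equation}

A \emph{median} of finitely many weighted real numbers is one of them, $\mu$, such that both $(-\infty,\mu]$ and $[\mu,\infty)$ carry at least half of the weight.
Medians of vectors are taken componentwise.
Thus, if the median is farther than $\eps$ from a point, then so are vectors carrying at least half of the weight.

\section{Problem Statement}\label{sec_problem}
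Consider the plant
\begin{subequations}\label{eqn_plant}
\begin{align}
\dot x(t)&=F(x(t),u(t))+\xi(t),\\
y(t)&=h(x(t))+\delta(t),
\end{align}
\end{subequations}
where $x(t)\in X\subset\RR^n$, $u(t)\in U\subset\RR^m$, the sets $X$ and $U$ are compact, and $h:X\to\RR^p$ is continuous.
The vector field $F$ is an unknown element of a known compact family $\cF\subset C(X\times U;\RR^n)$.
The state is locally absolutely continuous, and the \emph{data} $(u,y)$ are measurable.
Uniqueness of solutions is not needed.

A triple $(x,u,y)$ is an \emph{$r$-run of $F$} on an interval if it takes values in $X\times U\times\RR^p$ and satisfies \eqref{eqn_plant} there, with $|\xi|\leq r$ almost everywhere and $|\delta|\leq r$.
The default interval is $[0,\infty)$.
A triple on $[0,\infty)$ is an \emph{eventual $r$-run} if it is an $r$-run on some $[t_0,\infty)$.
We often use the fact that
\begin{equation}\label{eqn_absorb}
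\text{an $r$-run of $F$ is an $(r+\|F-G\|_\infty)$-run of $G$.}
\end{equation}

\begin{defn}
An \emph{observer} is a map from data to signals $\hat x:[0,\infty)\to\RR^n$ such that $\hat x(t)$ depends only on the data on $[0,t]$.
It is \emph{robust} for $\cG\subset\cF$ if, for every $\eps>0$, there exists $r>0$ such that $\limsup_{t\to\infty}|x(t)-\hat x(t)|\leq\eps$ along every eventual $r$-run of every member of $\cG$.
\end{defn}

A robust observer is told neither the plant nor the noise level, and its error tends to zero whenever $\xi$ and $\delta$ do.
No condition other than $u(t)\in U$ and $x(t)\in X$ is placed on the input.

The \emph{optimal ultimate error} and its right limit are
\begin{equation*}
E(\cG,r)\triangleq\inf_{\text{observers}}\ \sup_{\text{eventual $r$-runs}}\ \limsup_{t\to\infty}|x(t)-\hat x(t)|,
\qquad E^+(\cG,r)\triangleq\lim_{r'\downarrow r}E(\cG,r'),
\end{equation*}
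where the runs are those of all members of $\cG$.
The \emph{time in error} at accuracy $\eps$ is the number of intervals $[k,k+1)$, $k=0,1,\ldots$, on which $|x-\hat x|>\eps$ at some instant.
We denote by $\tau(\cG,\eps,r)$ the infimum, over observers, of the largest time in error along $r$-runs of members of $\cG$.
In what follows, a pair $\{F,G\}$ may have $F=G$.

\section{A Two-Plant Criterion}\label{sec_pairs}
The first result compares a family with its pairs.

\begin{theorem}\label{thm_pairs}
Consider the plant \eqref{eqn_plant} with $\cF$ compact. For every $r\geq0$,
\begin{equation}\label{eqn_helly}
E^+(\cF,r)=\sup_{F,G\in\cF}E^+(\{F,G\},r).
\end{equation}
Furthermore, if $\eps,\eta>0$ and $\bar\tau\triangleq\sup_{F,G\in\cF}\tau(\{F,G\},\eps,r+\eta)$, then
\begin{equation}\label{eqn_time_pairs}
\tau(\cF,3\eps,r)\leq4(3\bar\tau+1)\big(1+\log_2N(\eta)\big).
\end{equation}
\end{theorem}

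\begin{proof}
The inequality $\geq$ in \eqref{eqn_helly} is immediate.
Let $\bar E$ exceed the right-hand side.
Each pair has $\eta_{FG}>0$ with $E(\{F,G\},r+2\eta_{FG})<\bar E$.
By \eqref{eqn_absorb}, $E(\{F',G'\},r+\eta_{FG})<\bar E$ whenever $F'$ and $G'$ are within $\eta_{FG}$ of $F$ and $G$, respectively.
Since $\cF\times\cF$ is compact, there is $\eta>0$ such that $E(\{F,G\},r+2\eta)<\bar E$ for all pairs.

Let $F_1,\ldots,F_N$ be an $\eta$-net, and let $z_{ij}=z_{ji}$ be the output of an observer that achieves this bound for $\{F_i,F_j\}$.
Define, componentwise,
\begin{equation}\label{eqn_maxmin}
\hat x(t)\triangleq\max_i\min_j z_{ij}(t).
\end{equation}
An eventual $(r+\eta)$-run of a member of $\cF$ is an eventual $(r+2\eta)$-run of some $F_l$.
Hence, all the signals $z_{lj}=z_{jl}$ are eventually within $\bar E$ of $x$.
Since $\min_jz_{lj}\leq\hat x\leq\max_iz_{il}$ componentwise, so is $\hat x$.
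Thus $E(\cF,r+\eta)\leq\bar E$, which proves \eqref{eqn_helly}.

For \eqref{eqn_time_pairs}, assume $\bar\tau<\infty$ and take an $\eta$-net of size $N(\eta)$.
Let $z_{ij}=z_{ji}$ now come from an observer whose time in error at accuracy $\eps$ is at most $\bar\tau$ along $(r+\eta)$-runs of $F_i$ and $F_j$.
All indices are initially active.
At each integer time, discard $i$ permanently if, for some $j$, the inequality $|z_{ii}-z_{ij}|>2\eps$ has occurred in more than $2\bar\tau$ unit intervals.
Let $\hat x$ be the median of the active $z_{ii}$ with equal weights, or zero if none is active.

An $r$-run of a member of $\cF$ is an $(r+\eta)$-run of some $F_l$.
Each $z_{lj}$ is within $\eps$ of $x$ outside $\bar\tau$ intervals, so $l$ is never discarded.
Say that a signal \emph{errs} in an interval if it is farther than $3\eps$ from $x$ at some instant there.
Once $z_{ii}$ has erred in $3\bar\tau+1$ intervals, it has been farther than $2\eps$ from $z_{il}$ in at least $2\bar\tau+1$ of them, and $i$ is discarded.

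Consider the period during which the number of active indices lies in $[2^a,2^{a+1})$.
Fewer than $2^{a+1}$ indices take part in it, and each errs in at most $3\bar\tau+1$ intervals while active.
Whenever $\hat x$ errs, at least $2^{a-1}$ active signals err.
Hence, $\hat x$ errs in at most $4(3\bar\tau+1)$ intervals of this period.
Summing over $0\leq a\leq\log_2N(\eta)$ gives \eqref{eqn_time_pairs}.
\end{proof}

We call $\{F,G\}$ \emph{jointly detectable} if, for every $\eps>0$, there exists $r>0$ such that $\limsup_{t\to\infty}|x(t)-x'(t)|\leq\eps$ whenever $(x,u,y)$ and $(x',u,y)$ are $r$-runs of $F$ and $G$.
This property does not require the data to distinguish $F$ from $G$.

\begin{theorem}\label{thm_existence}
Consider the plant \eqref{eqn_plant} with $\cF$ compact. The following are equivalent:
\begin{enumerate}[(i)]
\item $\cF$ has a robust observer;
\item every pair in $\cF$ has a robust observer;
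\item every member of $\cF$ has its own robust observer, and every pair in $\cF$ is jointly detectable.
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that $\cG$ has a robust observer if and only if $E^+(\cG,0)=0$.
Necessity follows from the definition.
For sufficiency, choose $r_1\geq r_2\geq\cdots>0$ and observers $z_j$ whose ultimate error is less than $2^{-j}$ along eventual $r_j$-runs.
Let $J(t)$ be the largest integer $J\leq t+1$ such that the cubes $\{z:|z-z_j(t)|\leq2^{-j}\}$, $1\leq j\leq J$, have a common point, and let $\hat x(t)$ be such a point.
Along an eventual $r_j$-run, $x(t)$ lies in the first $j$ cubes for all large $t$.
Then $J(t)\geq j$ and $|x(t)-\hat x(t)|\leq2^{1-j}$, so this observer is robust.

The equivalence of (i) and (ii) now follows from \eqref{eqn_helly} with $r=0$.
The triangle inequality shows that (ii) implies (iii).

Assume (iii), and fix $F$, $G$, and $\eps>0$.
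Choose $r>0$ that corresponds to $\eps$ for both individual observers and for the joint detectability of $\{F,F\}$, $\{F,G\}$, and $\{G,G\}$.
The observer holds one of the two plants as a hypothesis, initially $F$.
If the hypothesis was adopted at time $t_1$, then the output is that of its robust observer, started at $t_1$.
At each integer $k>t_1$, the other plant is adopted if the hypothesis has no $r$-run on $[t_1,k]$ with the observed data.

Suppose the true triple is an $r$-run on $[t_0,\infty)$.
If the true plant is adopted after $t_0$, then it is never rejected.
Hence, there is a last hypothesis $H$, adopted at some $t_1$, and it has $r$-runs with the observed data on every $[t_1,k]$.
Their states are uniformly Lipschitz, so a subsequence converges locally uniformly to some $x':[t_1,\infty)\to X$.
The inequalities
\begin{equation*}
\Big|x'(b)-x'(a)-\int_a^bH(x',u)\,dt\Big|\leq r(b-a),\qquad |y-h(x')|\leq r
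\end{equation*}
hold in the limit for all $b\geq a\geq t_1$.
Thus $(x',u,y)$ is an $r$-run of $H$ on $[t_1,\infty)$, and $\limsup|\hat x-x'|\leq\eps$.
Joint detectability, applied after $\max(t_0,t_1)$, gives $\limsup|x'-x|\leq\eps$.
Therefore $E(\{F,G\},r)\leq2\eps$.
It follows that $E^+(\{F,G\},0)=0$, which is (ii).
\end{proof}

Theorem \ref{thm_existence} separates adaptive observation into observer design for a known plant and a property of pairs of trajectories.
Neither the dimension of the uncertainty nor its identifiability plays a role.
The second property can often be checked without noise.

\begin{corollary}\label{cor_complete}
Let $U$ be convex, and let each member of the compact family $\cF$ have the form $F_0(x)+F_1(x)u$ with $F_0$ and $F_1$ continuous.
Suppose that any two $0$-runs on $\RR$ of members of $\cF$ with the same data have the same state.
Then $\cF$ has a robust observer if and only if each of its members has one.
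\end{corollary}

\begin{proof}
Suppose a pair is not jointly detectable.
After time shifts, there are $\eps>0$ and, for each $k\geq1$, two $1/k$-runs on $[-k,\infty)$ with the same data whose states at time zero differ by more than $\eps$.
Along a subsequence, the states converge locally uniformly and the inputs converge weak-$*$ on bounded intervals.
The limits are $0$-runs on $\RR$ with the same data and different states, a contradiction.
The result now follows from Theorem \ref{thm_existence}.
\end{proof}

\section{A Multiscale Solution}\label{sec_multiscale}
The observer behind \eqref{eqn_time_pairs} is tuned to one accuracy and one noise level, and $\bar\tau$ generally grows as $\eps\to0$.
Both drawbacks disappear under an exponential form of condition (iii).

\begin{assumption}\label{ass_exp}
There exist an integer $T\geq1$, a constant $K>0$, and a continuous increasing function $\kappa:[0,1]\to[0,\infty)$ with $\kappa(0)=0$ such that the following holds for all $F,G\in\cF$ and $r\in[0,1]$.
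If $(x,u,y)$ and $(x',u,y)$ are $r$-runs of $F$ and $G$ on $I$, then $e\triangleq x-x'$ satisfies
\begin{align}
|e(t)|&\leq\tfrac12\sup\nolimits_I|e|+K\|F-G\|_\infty+\kappa(r) &&\text{if } I=[t-T,t],\label{eqn_D}\\
|e(t)|&\leq\tfrac12\sup\nolimits_I|e|+\kappa(r) &&\text{if } I=[t-T,t+T].\label{eqn_S}
\end{align}
\end{assumption}

Condition \eqref{eqn_D} says that past data determine the state when the plant is known.
Condition \eqref{eqn_S} says that past and future data determine it when the plant is unknown.

\begin{theorem}\label{thm_multiscale}
Suppose Assumption \ref{ass_exp} holds and $\log N(\eta)\leq c\eta^{-\beta}$ for some $\beta>0$ and all $\eta>0$.
Then there exist one observer and a constant $c_*$ such that, for all $r\in[0,1]$ and $\eps>0$ with $\eps\geq c_*\kappa(r)$,
\begin{enumerate}[(i)]
\item the time in error at accuracy $\eps$ is at most $c_*\eps^{-\beta}$ along every $r$-run of every member of $\cF$;
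\item $\limsup_{t\to\infty}|x(t)-\hat x(t)|\leq\eps$ along every eventual $r$-run of every member of $\cF$.
\end{enumerate}
In particular, this observer is robust.
\end{theorem}

\begin{proof}
\emph{Construction.}
Choose an integer $\ell\geq4$ such that $\Lambda\triangleq2^{\ell-3}$ satisfies $\Lambda^\beta\geq22$.
Put $T_1\triangleq\ell T$, and define the blocks $I_k\triangleq[kT_1,(k+1)T_1)$ and $J_k\triangleq I_{k-1}\cup I_k\cup I_{k+1}$.
Choose $\eps_0>0$ with $X\subset\{|x|\leq\eps_0\}$, and let $\eps_j\triangleq\eps_0\Lambda^{-j}$.
Let $r_j$ be the largest $r\in(0,1]$ with $\kappa(r)\leq\eps_j/16$.

Set $\hat x_0\equiv0$.
Given the observer $\hat x_{j-1}$, cover $\cF$ by $N_j\triangleq N(\eps_j/(16K))$ subsets, called \emph{cells}, of diameter at most $\eps_j/(8K)$.
An \emph{explanation} by a cell on an interval is an $r_j$-run of one of its members that has the observed data and whose state stays within $\eps_{j-1}$ of $\hat x_{j-1}$.
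For $k\geq1$, we use the following rules.
\begin{itemize}
\item At $t\in I_k$, a cell \emph{proposes} the final state of one of its explanations on $[(k-1)T_1,t]$, or $\hat x_{j-1}(t)$ if it has none.
\item A cell \emph{fails test $k$} if it has no explanation on $J_k$.
\item Its weight on $I_k$ is $2^{-a}$, where $a$ is the number of tests $k-2,k-4,\ldots$ that it failed.
\end{itemize}
These tests use only data that precede $I_k$.
Let $\hat x_j$ be the weighted median of the proposals on $I_k$, $k\geq1$, and let $\hat x_j=\hat x_{j-1}$ on $I_0$.
For all data, $|\hat x_j-\hat x_{j-1}|\leq\eps_{j-1}$.
Hence $\hat x\triangleq\lim_j\hat x_j$ is an observer, and
\begin{equation}\label{eqn_tail}
|\hat x-\hat x_j|\leq2\eps_j.
\end{equation}

\emph{One scale.}
Call $k\geq1$ \emph{clean} if, on $J_k$, the true triple is an $r_j$-run and $|x-\hat x_{j-1}|\leq\eps_{j-1}$.
A cell that contains the true plant passes every clean test.

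Let $k$ be clean, and let any cell pass test $k$ with an explanation $x'$.
Then $|x-x'|\leq2\eps_{j-1}$ on $J_k$.
For $t\in I_k$, applying \eqref{eqn_S} on $\ell$ nested windows gives
\begin{equation*}
|x(t)-x'(t)|\leq2^{1-\ell}\eps_{j-1}+2\kappa(r_j)\leq\tfrac38\eps_j.
\end{equation*}
The proposal of this cell at $t$ is the final state of an explanation $x''$ on $[(k-1)T_1,t]$, and $|x'-x''|\leq2\eps_{j-1}$ there.
Applying \eqref{eqn_D} on $\ell$ nested windows gives
\begin{equation*}
|x'(t)-x''(t)|\leq2^{1-\ell}\eps_{j-1}+\tfrac14\eps_j+2\kappa(r_j)\leq\tfrac58\eps_j.
\end{equation*}
Thus, a cell that passes a clean test $k$ makes proposals within $\eps_j$ of $x$ throughout $I_k$.

Consequently, if $k$ is clean and $|x-\hat x_j|>\eps_j$ somewhere on $I_k$, then cells carrying at least half of the weight fail test $k$.
The total weight on $I_{k+2}$ is then at most $3/4$ of that on $I_k$.
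Among the indices of one parity, let $a$ count those that are not clean, and let $b$ count the clean ones with such an error.
If $a<\infty$, comparison with the weight of the true cell gives $2^{-a}\leq N_j(3/4)^b$.

Let $M_j$ be the number of blocks on which $|x-\hat x_j|>\eps_j$ somewhere, and let $a_j$ be the number of indices $k\geq1$ that are not clean.
Adding both parities, the indices that are not clean, and the block $I_0$, we obtain
\begin{equation}\label{eqn_recursion}
M_j\leq1+a_j+\frac{2\log N_j+a_j\log2}{\log(4/3)}\leq1+7\log N_j+\tfrac72a_j.
\end{equation}

\emph{All scales.}
Let $j$ be the least index with $3\eps_j\leq\eps$.
If $j=0$, then $|x-\hat x|\leq\eps$ at all times.
Otherwise $\eps_j>\eps/(3\Lambda)$, so $\eps\geq48\Lambda\kappa(r)$ implies $r\leq r_i$ for all $i\leq j$.

Along an $r$-run, we then have $a_i\leq3M_{i-1}$ for $1\leq i\leq j$.
By \eqref{eqn_recursion}, $M_i\leq c\Lambda^{i\beta}+11M_{i-1}$, with $M_0=0$.
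Since $\Lambda^\beta\geq22$, induction gives $M_j\leq2c\Lambda^{j\beta}$.
By \eqref{eqn_tail}, the time in error at accuracy $\eps$ is at most $T_1M_j$, which proves (i).

Along an eventual $r$-run, $a_i$ exceeds $3M_{i-1}$ by at most a finite number.
Induction gives $M_j<\infty$, which proves (ii).
\end{proof}

The observer of Theorem \ref{thm_multiscale} needs no noise bound because each scale can move the estimate only by the accuracy of the preceding scale.
Scales below the noise floor may fail indefinitely without disturbing the coarser ones.

\section{Plants with Matched Uncertainties}\label{sec_matched}
From now on, $p=m$ and $h(x)=Cx$.
For $A\in\RR^{n\times n}$, $B\in\RR^{n\times m}$, and $C\in\RR^{m\times n}$, let
\begin{equation*}
\cS(\lambda)\triangleq\begin{bmatrix}\lambda I-A&-B\\C&0\end{bmatrix},\qquad Z(\lambda)\triangleq\det\cS(\lambda).
\end{equation*}
The roots of $Z$ are the \emph{invariant zeros}.
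The origin counts as an imaginary root, and $D\triangleq d/dt$.

\subsection{A Two-Sided Estimate}
Suppose $Z$ has no imaginary root, and let $g$ be the inverse Fourier transform of $1/Z(i\omega)$.
By partial fractions, $g$ is a finite measure, $Z(D)g$ is the Dirac mass, and $g$ is smooth away from the origin, with all derivatives decaying exponentially.
If all roots have negative real part, then $g$ is supported in $[0,\infty)$.

\begin{lemma}\label{lem_twosided}
Suppose $Z$ has no imaginary root.
There exist integers $T,\nu\geq1$ and $c>0$ with the following property.
Let $e$ be $b$-Lipschitz on $I=[t-T,t+T]$ and satisfy $\dot e=Ae+Bw+q_1$ and $Ce=q_2$, where $w$ is bounded and measurable and $|q_1|,|q_2|\leq\rho$. Then
\begin{equation}\label{eqn_twosided}
|e(t)|\leq\tfrac12\sup\nolimits_I|e|+b\mu+c\rho\mu^{1-\nu},\qquad\text{for all }\mu\in(0,1].
\end{equation}
If $CB$ is invertible, one may take $\nu=1$.
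If all roots of $Z$ have negative real part, one may take $I=[t-T,t]$.
\end{lemma}

\begin{proof}
Let $q\triangleq(q_1,q_2)$, and let $P$ consist of the first $n$ rows of $\adj\cS$.
Since $\cS(D)(e,w)=q$, we have $Z(D)e=P(D)q$ in the sense of distributions.
Let $\nu-1\geq0$ bound the degree of the polynomial part of $P/Z$.

Let $\phi$ be a smooth probability density with compact support in $(0,1)$, and put $\phi_\mu\triangleq\mu^{-1}\phi(\cdot/\mu)$.
For $T\geq3$, let $\chi\in C_c^\infty(-T,T)$ equal one on $[1-T,T-1]$, with derivative bounds independent of $T$.
Set $\psi\triangleq\chi\cdot(g*\phi_\mu)$.
Each term of $Z(D)\psi$ or $P(D)\psi$ in which $\chi$ is differentiated has $L^1$ norm at most $ce^{-\alpha T}$, with $c,\alpha>0$ independent of $\mu$ and $T$.
Moreover, $P(D)(g*\phi_\mu)$ is the sum of a differential operator of order at most $\nu-1$ applied to $\phi_\mu$ and the convolution of $\phi_\mu$ with a fixed integrable function.
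Hence, for a fixed large $T$,
\begin{equation*}
\|Z(D)\psi-\phi_\mu\|_{L^1}\leq\tfrac12,\qquad\|P(D)\psi\|_{L^1}\leq c\mu^{1-\nu}.
\end{equation*}
Now \eqref{eqn_twosided} follows from $((Z(D)\psi)*e)(t)=((P(D)\psi)*q)(t)$ and $|(\phi_\mu*e)(t)-e(t)|\leq b\mu$.

If $g$ is supported in $[0,\infty)$, then $\psi$ is supported in $(0,T)$, and only the past is used.
Finally, with $\Psi\triangleq(\lambda I-A)^{-1}$,
\begin{equation*}
P/Z=\big[\,\Psi-\Psi B(C\Psi B)^{-1}C\Psi,\ \ \Psi B(C\Psi B)^{-1}\,\big],
\end{equation*}
which is bounded at infinity if $CB$ is invertible.
\end{proof}

\begin{corollary}\label{cor_state}
Suppose $Z$ has no imaginary root.
Let $\cF$ consist of the fields $Ax+B(u+f(x,u))$, with $f$ in a compact subset of $C(X\times U;\RR^m)$.
Then \eqref{eqn_S} holds with $\kappa(r)=cr^{1/\nu}$, and $\cF$ has a robust observer if and only if each of its members has one.
\end{corollary}

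\begin{proof}
For $r\leq1$, the difference of two $r$-runs with the same data satisfies the hypotheses of Lemma \ref{lem_twosided} with $\rho=2r$ and a fixed $b$.
Take $\mu=r^{1/\nu}$, or let $\mu\to0$ if $r=0$.
This gives \eqref{eqn_S}, and hence $\limsup|e|\leq2\kappa(r)$.
All pairs are therefore jointly detectable, and Theorem \ref{thm_existence} applies.
\end{proof}

\subsection{The Optimal Time in Error}
We now specialize to the structure studied in \cite{niu}.

\begin{assumption}\label{ass_matched}
The pair $(A,B)$ is controllable, $(A,C)$ is observable, and $Z\not\equiv0$.
The compact sets $X$ and $U$ are neighborhoods of the origin.
For some $R>0$ and some $s>m/2$ with $s\geq1$, the family $\cF$ consists of the fields
\begin{equation}\label{eqn_matched}
F_f(x,u)\triangleq Ax+B\big(u+f(Cx)\big),\qquad f\in\cH\triangleq H^s(\RR^m;\RR^m),\quad\|f\|_\cH\leq R.
\end{equation}
\end{assumption}

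The condition $s\geq1$ is automatic for $m\geq2$.
In \cite{niu}, $f$ is evaluated at the noisy output; for Lipschitz $f$, this changes $\xi$ by $O(r)$.
We fix $L$ such that $A_e\triangleq A-LC$ is Hurwitz.

\begin{theorem}\label{thm_trichotomy}
Suppose Assumption \ref{ass_matched} holds.
\begin{enumerate}[(i)]
\item If $Z$ has an imaginary root, then no robust observer exists, and $\tau(\cF,\eps,0)=\infty$ for small $\eps$.
\item If $Z$ has no imaginary root, then Theorem \ref{thm_multiscale} applies with $\beta=m/s$ and $\kappa(r)=cr^\gamma$ for some $\gamma\in(0,1]$.
One may take $\gamma=1$ if $CB$ is invertible and $s>m/2+1$.
\item If all roots of $Z$ have negative real part, then $\tau(\cF,\eps,0)\leq c\log(1/\eps)$ for small $\eps$.
\item If $Z$ has no imaginary root and has a root with positive real part, then
\begin{equation}\label{eqn_sharp}
c^{-1}\eps^{-m/s}\leq\tau(\cF,\eps,r)\leq c\,\eps^{-m/s}
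\end{equation}
for all small $\eps$ and all $r\geq0$ with $cr^\gamma\leq\eps$.
Furthermore, there is $\eps_*>0$ such that, for every observer and every $t_1\geq0$, some $0$-run has $|x(t_1)-\hat x(t_1)|\geq\eps_*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $Z\not\equiv0$, $B$ is injective.
Hence, each root $\lambda$ has a null vector $(v,w)$ of $\cS(\lambda)$ with $v\neq0$.
By a \emph{linear solution} we mean a solution $(x,u)$ of $\dot x=Ax+Bu$.
Note that $\re(e^{\lambda t}(v,w))$ is a linear solution with zero output.

(i) Let $\lambda=i\omega$.
If $\omega=0$, take $(v,w)$ real and $(\bar x,\bar u)=0$.
Otherwise, choose an integer $k\geq1$ with $Z(i\omega/k)\neq0$.
There is then a sinusoidal linear solution $(\bar x,\bar u)$ with output $b(\cos(\omega t/k),\sin(\omega t/k),0,\ldots,0)$.
If $m=1$, keep only the first component and scale $(v,w)$ so that $w$ is real.
For small $b>0$, this solution lies in the interior of $X\times U$.

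In all cases, $\re(e^{i\omega t}w)$ is a polynomial in $C\bar x(t)$.
Hence, it equals $f(C\bar x(t))$ for some $f\in C_c^\infty$.
For small $a>0$, the states $\bar x$ and $\bar x+a\re(e^{i\omega t}v)$ give $0$-runs of $F_0$ and $F_{af}$ with the same data.
Their difference is periodic and nonzero, which proves (i).

(ii) Corollary \ref{cor_state} gives \eqref{eqn_S}.
The difference of two $r$-runs of $F_f$ and $F_{f'}$ with the same data satisfies $|Ce|\leq2r$ and
\begin{equation*}
\dot e=A_ee+LCe+B\big(f(Cx)-f'(Cx')\big)+\xi-\xi'.
\end{equation*}
Choose $T$ large enough that also $|e^{A_eT}|\leq1/2$.
Variation of constants and the uniform H\"older bound on the ball give \eqref{eqn_D}.
We may take for $\gamma$ the smaller of $1/\nu$ and the H\"older exponent.
The entropy bound is \eqref{eqn_entropy}.

(iii) Let $\hat x(t)$ be the final state of any $0$-run on $[0,t]$, of any member of $\cF$, that has the observed data, or zero if there is none.
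Iterating the one-sided form of Lemma \ref{lem_twosided} with $\rho=0$ and $\mu\to0$ gives $|x(t)-\hat x(t)|\leq2^{-\lfloor t/T\rfloor}\operatorname{diam}X$.

(iv) The upper bound follows from (ii), and it suffices to prove the lower bound for $r=0$.
We drive the output along a long curve that never returns to a visited point, and hide one new sign in $f$ per unit of time.
Let $q\triangleq\lceil s\rceil$.

\emph{Step 1: a pulse that is seen too late.}
Let $\re\lambda>0$, and scale $(v,w)$ so that $\re v\neq0$.
There is a smooth linear solution $(\zeta,\upsilon)$ on $\RR$ that equals $\re(e^{\lambda t}(v,w))$ for $t\leq0$ and vanishes for $t\geq1$.
Indeed, cut the input off smoothly and add a control in $C_c^\infty(0,1)$ that cancels the state at $t=1$; such a control exists by controllability.
Thus $\zeta(0)\neq0$, while $C\zeta=0$ outside $(0,1)$.

\emph{Step 2: a long output curve.}
Let $\mathbb M\triangleq(\RR/\mathbb Z)^{m-1}\times\RR$.
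Repeated use of polar coordinates gives a diffeomorphism $\Phi$ of $\mathbb M$ onto an open subset of $\RR^m$.
For an integer $J\geq3$, put $Q\triangleq J^m$ and
\begin{equation*}
\Theta(t,\vartheta)\triangleq\Big(\frac tJ,\ \frac t{J^2}+\frac{\vartheta_2}J,\ \ldots,\ \frac t{J^m}+\frac{\vartheta_m}J\Big)\in\mathbb M,
\qquad t\in\RR,\quad|\vartheta|<\tfrac12.
\end{equation*}
For $m=1$, the variable $\vartheta$ is absent and $\Theta$ is plainly injective.
For $m\geq2$, suppose $\Theta(t,\vartheta)=\Theta(t',\vartheta')$.
The first coordinate gives $(t-t')/J\in\mathbb Z$.
If $(t-t')/J^{i-1}\in\mathbb Z$ and $2\leq i<m$, then the $i$th coordinate and $|\vartheta_i-\vartheta_i'|<1$ give $\vartheta_i=\vartheta_i'$ and $(t-t')/J^i\in\mathbb Z$.
The last coordinate then gives $\vartheta_m=\vartheta_m'$ and $t=t'$.
Hence $\Theta$ is a diffeomorphism onto an open set.
It is induced by a linear map whose inverse has norm $O(J)$.

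Let $\varrho$ be smooth and nondecreasing, with $\varrho(t)=t$ on $[-1,Q+2]$, constant on each side of $[-2,Q+3]$, and with derivative bounds independent of $J$.
Define
\begin{equation*}
\bar y(t)\triangleq\Phi(\Theta(\varrho(t),0)),\qquad(\bar x,\bar u)\triangleq(\adj\cS)(D)\,\big(g*(0,\bar y)\big).
\end{equation*}
Then $(\bar x,\bar u)$ is a linear solution with output $\bar y$.
The last coordinate of $\Theta(\varrho(t),0)$ stays in $[-1,2]$, so $\bar y$ and each of its derivatives are bounded uniformly in $J$.
After multiplying $\Phi$ by a small fixed constant, $(\bar x,\bar u)$ stays in a fixed compact subset of the interior of $X\times U$.

\emph{Step 3: hiding the signs.}
Let $a\triangleq a_0J^{-s}$, where $a_0>0$ is small.
For $\sigma\in\{-1,1\}^Q$, put
\begin{equation*}
x_\sigma(t)\triangleq\bar x(t)+a\sum_{k=1}^Q\sigma_k\zeta(t-k),\qquad w_\sigma(t)\triangleq a\sum_{k=1}^Q\sigma_k\upsilon(t-k).
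\end{equation*}
The implied constants below do not depend on $J$, $\sigma$, or $a_0$.
By the exponential decay of the pulse, $x_\sigma-\bar x$ and $w_\sigma$ are $O(a)$ in $C^q(\RR)$.
In particular, $x_\sigma(t)\in X$ for small $a_0$.
Moreover, $Cx_\sigma-\bar y$ is supported in $[1,Q+1]$, and $w_\sigma=0$ on $[Q+1,\infty)$.
Since $\Phi^{-1}$ is smooth near the fixed compact set that contains $\bar y$, we can write
\begin{equation*}
Cx_\sigma(t)=\Phi\big(\Theta(\psi(t),\vartheta(t))\big),\qquad t\in[-1,Q+2],
\end{equation*}
where $\psi(t)-t$ and $\vartheta(t)$ are supported in $[1,Q+1]$ and are $O(aJ)$ in $C^q$.
As $s\geq1$, we have $aJ\leq a_0$.
Hence, for small $a_0$, $|\vartheta(t)|\leq1/4$, and $\psi$ extends by the identity to a diffeomorphism of $\RR$.
The derivatives of $\psi^{-1}$ of orders $1,\ldots,q$ are uniformly bounded.

Fix smooth cutoffs $\chi_0$ and $\chi_1$ such that $\chi_0=0$ on $(-\infty,-1]$, $\chi_0=1$ on $[0,\infty)$, $\chi_1=1$ on $\{|\vartheta|\leq1/4\}$, and $\chi_1$ has compact support in $\{|\vartheta|<1/2\}$.
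Define
\begin{equation*}
f_\sigma\big(\Phi(\Theta(t,\vartheta))\big)\triangleq\chi_0(t)\chi_1(\vartheta)\,w_\sigma(\psi^{-1}(t)),
\end{equation*}
and $f_\sigma\triangleq0$ elsewhere.
This function is smooth and supported in a fixed compact set, and its derivatives of order $j\leq q$ are $O(aJ^j)$.
By interpolation,
\begin{equation*}
\|f_\sigma\|_\cH\leq c\|f_\sigma\|_{L^2}^{1-s/q}\|f_\sigma\|_{H^q}^{s/q}\leq caJ^s=ca_0\leq R
\end{equation*}
once $a_0$ is fixed small enough.
By construction, $f_\sigma(Cx_\sigma(t))=w_\sigma(t)$ on $[0,Q+2]$, and both sides vanish afterward.
Thus $(x_\sigma,\bar u,Cx_\sigma)$ is a $0$-run of $F_{f_\sigma}\in\cF$.

\emph{Step 4: counting errors.}
Changing $\sigma_k$ leaves the data on $[0,k]$ unchanged and moves $x_\sigma(k)$ by $\pm2a\zeta(0)$.
Hence, any observer has an error of at least $a|\zeta(0)|$ at time $k$ for at least half of the vectors $\sigma$.
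By averaging, some $\sigma$ produces such an error at $Q/2$ or more integer times.
Taking the largest $J$ with $a_0J^{-s}|\zeta(0)|>\eps$ proves the lower bound in \eqref{eqn_sharp}.

\emph{Step 5: late errors.}
Choose $\mu>0$ with $Z(\mu)\neq0$ and $\re\lambda/\mu>q$.
As in Step 1, there is a linear solution $(\bar x,\bar u)$ that has output $(be^{\mu t},0,\ldots,0)$ for $t\leq0$ and vanishes for $t\geq1$.
For small $b>0$, it stays in a compact subset of the interior of $X\times U$.
Let $f(y)=\re((y_1/b)^{\lambda/\mu}w)$ for $y_1>0$ and $f(y)=0$ otherwise, multiplied by a smooth compactly supported cutoff that equals one on $\{|y|\leq b\}$.
Then $f\in C_c^q\subset\cH$, and $f(C\bar x(t))=\upsilon(t)$ for $t\leq0$.

For a fixed small $a>0$, the state $x'\triangleq\bar x+a\zeta$ and the input $\bar u+a\upsilon-af(Cx')$ give a $0$-run of $F_{af}$ on $\RR$.
For $t\leq0$, it has the same data as the $0$-run of $F_0$ with state $\bar x$ and input $\bar u$.
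Starting both runs at time $-t_1$ proves the last claim with $\eps_*=a|\zeta(0)|/2$.
\end{proof}

Case (iii) is the familiar regime of unknown-input observation \cite{hautus}, in which nothing has to be learned.
Strictly positive real plants belong to it.
In case (iv), no observer has a uniform settling time, yet the total time in error is uniformly bounded, and \eqref{eqn_sharp} gives its order.
The lower bound holds even without noise and for a smooth input that the observer knows in advance.

\section{Implementable Adaptive Laws}\label{sec_implementation}
The observer of Theorem \ref{thm_multiscale} tests exponentially many cells and is not meant for computation.
For the plant \eqref{eqn_matched}, the cells can be replaced by a recursive least-squares law.
The design combines Kreisselmeier's filters \cite{kreisselmeier} with a dead-zone \cite{peterson} on measured residuals.
Its updates are counted by a determinant argument, as for the second-order perceptron \cite{cesa}.

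\subsection{Dead-Zone Least Squares}
Let $\beta\triangleq m/s<2$, and let $d\in(0,1/2]$ be the \emph{dead-zone width}.
Define the \emph{adaptive rate} $\Gamma\triangleq d^{\beta-2}$ and the \emph{window} $W\triangleq\lceil c_1\log(1/d)\rceil$.
Consider the filters
\begin{align*}
\dot z(t)&=A_ez(t)+Bu(t)+Ly(t),&&z(0)=0,\\
\Omega_tf&\triangleq\int_0^We^{A_e\theta}Bf(y(t-\theta))\,d\theta,&&t\geq W,\quad f\in\cH.
\end{align*}
The estimate is $\hat x(t)\triangleq z(t)+\Omega_t\hat f$ for $t\geq3W$, where $\hat f$ is the current function estimate, and $\hat x(t)\triangleq z(t)$ for $t<3W$.

Initially, $\hat f=0$ and $P=\Gamma I$, as an operator on $\cH$.
At each integer time $k\geq3W$, look for $t'\in[k-2W,k]$ and an index $i$ such that the residual
\begin{equation*}
\tilde y\triangleq\big(y(t')-Cz(t')-C\Omega_{t'}\hat f\big)_i
\end{equation*}
satisfies $|\tilde y|>d$.
If they exist, let $\phi\in\cH$ represent the functional $f\mapsto(C\Omega_{t'}f)_i$, and update simultaneously
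\begin{equation}\label{eqn_law}
\hat f\leftarrow\hat f+\frac{\tilde y\,P\phi}{1+\ip{\phi}{P\phi}},\qquad P^{-1}\leftarrow P^{-1}+\phi\otimes\phi.
\end{equation}
Repeat until no such residual remains.

\begin{theorem}\label{thm_law}
Suppose Assumption \ref{ass_matched} holds, $Z$ has no imaginary root, $CB$ is invertible, and $s>m/2+1$.
There exist $c_1,c_2,c\geq1$ such that the following holds for every $d\in(0,1/2]$ and every $r$-run with $r\leq d/c_2$.
The law \eqref{eqn_law} performs at most $cd^{-m/s}$ updates on $[0,\infty)$, and the time in error at accuracy $cd$ is at most $cd^{-m/s}\log(1/d)$.
\end{theorem}

\begin{proof}
Since the ball is uniformly bounded and Lipschitz, variation of constants gives
\begin{equation}\label{eqn_filter}
|x(t)-z(t)-\Omega_tf|\leq c(e^{-\alpha W}+r),\qquad t\geq W,
\end{equation}
for some $\alpha>0$.
For large $c_1$ and $c_2$, it follows that $|y-Cz-C\Omega_tf|\leq d/2$.
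Let $\tilde f\triangleq f-\hat f$.
At each update, $\tilde y=\ip{\phi}{\tilde f}+\varpi$, with $|\varpi|\leq d/2$ and $|\tilde y|>d$.

Consider $V\triangleq\ip{\tilde f}{P^{-1}\tilde f}$, and put $\varkappa\triangleq\ip{\phi}{P\phi}$.
Expanding \eqref{eqn_law} and using $1/(1+\varkappa)\geq1-\log(1+\varkappa)$, we find that one update changes $V$ by
\begin{equation*}
\varpi^2-\frac{\tilde y^2}{1+\varkappa}\leq-\tfrac34d^2+d^2\log(1+\varkappa).
\end{equation*}
Let $\mathbb K$ be the Gram matrix of the first $M$ representers $\phi_1,\ldots,\phi_M$.
By the matrix determinant lemma, the product of the factors $1+\varkappa$ is $\det(I+\Gamma\mathbb K)$.
Since initially $V\leq R^2/\Gamma$, after $M$ updates
\begin{equation}\label{eqn_potential}
d^{-2}V+\tfrac34M\leq R^2d^{-\beta}+\log\det(I+\Gamma\mathbb K).
\end{equation}

Let $\lambda_1\geq\lambda_2\geq\cdots$ be the positive eigenvalues of $\mathbb K/M$.
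The map $f'\mapsto M^{-1/2}(\ip{\phi_i}{f'})_{i\leq M}$ sends the unit ball of $\cH$ onto a Euclidean ellipsoid with semi-axes $\sqrt{\lambda_j}$.
This map is bounded, uniformly in $M$ and $W$, with respect to the supremum norm on a fixed cube that contains all measured outputs.
By \eqref{eqn_entropy}, the ellipsoid can be covered by $\exp(c\lambda_j^{-\beta/2})$ Euclidean balls of radius $\sqrt{\lambda_j}/2$.
Comparing volumes in the span of its first $j$ axes shows that at least $2^j$ are needed.
Hence $\lambda_j\leq cj^{-2/\beta}$ and, since $\beta<2$,
\begin{equation*}
\log\det(I+\Gamma\mathbb K)\leq\int_0^\infty\log\big(1+c\Gamma M\theta^{-2/\beta}\big)\,d\theta\leq c(\Gamma M)^{\beta/2}.
\end{equation*}
With $\bar M\triangleq Md^\beta$, inequality \eqref{eqn_potential} becomes $\Gamma V+\frac34\bar M\leq R^2+c\bar M^{\beta/2}$.
Therefore $M\leq cd^{-\beta}$, so every update loop terminates.
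Furthermore, $\|\tilde f\|_\cH^2\leq\Gamma V\leq c$ at all times.

Now let $k\geq3W$, and suppose no update occurs at times $k+1,\ldots,k+W$.
The function $\hat f$ used on $[k,k+1)$ then has residuals at most $d$ on $[k-W,k+W]$.
Hold this function fixed, and let $e(t)\triangleq\Omega_t\tilde f$.
On $[k-W,k+W]$, $e$ is Lipschitz, $|e|\leq c$, $|Ce|\leq3d/2$, and
\begin{equation*}
\dot e(t)=Ae(t)+B\tilde f(y(t))-LCe(t)-e^{A_eW}B\tilde f(y(t-W)).
\end{equation*}
For large $c_1$, Lemma \ref{lem_twosided} applies with $\nu=1$ and $\rho=cd$.
Letting $\mu\to0$ and iterating gives
\begin{equation*}
|e(t)|\leq c\,2^{-\lfloor(W-1)/T\rfloor}+cd\leq cd,\qquad t\in[k,k+1).
\end{equation*}
By \eqref{eqn_filter}, $|x-\hat x|\leq cd$ on this interval.
At most $(3+M)W$ intervals were excluded, where $M$ is the total number of updates.
\end{proof}

In case (iv) of Theorem \ref{thm_trichotomy}, this time in error is optimal up to the factor $\log(1/d)$.

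\subsection{Coordinate Implementation}
Suppose update $j$ used the time $t_j'$ and the index $i_j$, and let $C_{i}$ denote the $i$th row of $C$.
The reproducing property gives
\begin{equation*}
\phi_j=\int_0^W\Knl\big(\cdot,y(t_j'-\theta)\big)B^{\rm T}e^{A_e^{\rm T}\theta}C_{i_j}^{\rm T}\,d\theta.
\end{equation*}
Since \eqref{eqn_law} is the recursive form of regularized least squares,
\begin{equation*}
\hat f=\sum_{j=1}^M\hat\alpha_j\phi_j,\qquad\hat\alpha=(\mathbb K+\Gamma^{-1}I)^{-1}b,\qquad b_j\triangleq\big(y(t_j')-Cz(t_j')\big)_{i_j}.
\end{equation*}
The observer thus stores the last $3W$ time units of $y$ and $z$, $M$ output segments of length $W$, and a Gram matrix of order $M\leq cd^{-m/s}$.

For comparison, any $N$ fixed centers in a cube miss the support of a bump of width $cN^{-1/m}$.
The supremum of their power function is therefore at least $cN^{1/2-s/m}$.
An ultimate bound proportional to the power function, such as that of \cite{niu}, consequently needs a Gram matrix of order at least $cd^{-m/(s-m/2)}$ to certify accuracy $d$ over the whole ball.

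\section{Analytical Example}\label{sec_example}
For $\theta>0$, consider
\begin{equation*}
\dot x_1=-x_1+x_2-\theta\big(u+f(x_1)\big),\qquad\dot x_2=-x_2+u+f(x_1),\qquad h(x)=x_1,
\end{equation*}
on compact neighborhoods of the origin, with $f$ in a ball of $H^s(\RR)$ and $s>3/2$.
The linear part is minimal, $CB=-\theta$, and $Z(\lambda)=1-\theta-\theta\lambda$.

For $\theta>1$, the optimal noise-free time in error is $O(\log(1/\eps))$.
For $\theta=1$, no robust observer exists: with $u=0$ and $f(0)=a$, the equilibrium $(0,a)$ has zero output for every small $a$.
For $\theta<1$, the output initially moves against its final response, as does the climb rate of a tail-steered vehicle.
No output injection makes this plant strictly positive real.
Nevertheless, it has a robust observer with ultimate error $O(r)$, and its optimal noise-free time in error has order $\eps^{-1/s}$.

Now let $\theta<1$ and let $f$ depend on both states, in a ball of $H^s(\RR^2)$ with $s>2$.
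Suppose the Lipschitz constants in this ball are at most $\big(4\int_0^\infty|e^{At}B|\,dt\big)^{-1}$.
Variation of constants gives \eqref{eqn_D}, and Corollary \ref{cor_state} gives \eqref{eqn_S}.
Theorem \ref{thm_multiscale} then yields a robust observer with time in error $O(\eps^{-2/s})$ for $\eps\geq cr$, although one argument of $f$ is never measured.

\section{Conclusion}\label{sec_conclusion}
This paper showed that, on compact domains, the existence of a robust observer for a compact family of nonlinear plants is decided by its pairs, with no excitation condition.
Under exponential detectability, a polynomial bound on the metric entropy gives the same bound on the time in error.
For the plants of Assumption \ref{ass_matched} with an unstable zero and no imaginary zero, this bound has the optimal order $\eps^{-m/s}$.

Three questions remain.
The general observers are not computationally efficient, and we have no efficient substitute when the uncertainty depends on unmeasured states.
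For such uncertainties, we have not shown that the entropy bound is sharp.
Finally, we do not know whether the logarithm in Theorem \ref{thm_law} can be removed.

\end{document}
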